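# A Two-Vector Power Iteration with the Optimal Convergence Ratio for Nonsymmetric Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu and Wang showed that a memory term accelerates the power iteration when the eigenvalues are real and the magnitude of the second one is known. We remove both requirements. Consider a real, possibly nonnormal matrix whose $k$ leading eigenvalues are simple and larger in magnitude than the others. We give a randomized three-term iteration that stores two vectors, makes one matrix-vector product per step, and converges to the leading invariant subspace. It attains the Green's function ratio of every set $K$ on which the rest of the matrix is polynomially bounded, without knowing $K$. Its only spectral input is a crude upper bound on nonnormality. For $k=1$, no algorithm has a better worst-case ratio, even with products by the transpose, up to an arbitrarily small enlargement of $K$. The results hold in exact arithmetic, and the method also keeps a sketch whose size is polynomial in the iteration budget and independent of the dimension.**

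***Index Terms*—Eigenvalue decomposition, momentum, nonsymmetric matrices, sketching, spectral clustering**

## I. Introduction

Leading eigenvectors of large matrices are needed in spectral clustering and in the analysis of Markov chains. The power method computes them with little storage and is easy to distribute, but it is slow when the spectral gap is small. Lu and Wang [1] added a memory term and found the best convergence ratio of the resulting MAPS algorithm for real eigenvalues. Finite-time bounds [2] and an adaptive parameter choice [3] followed for symmetric matrices.

With complex eigenvalues, the attainable ratio depends on the shape of the spectrum. Chebyshev and Faber acceleration [4], [5] need an enclosing region to be given or estimated. Cowal, Marshall and Pollock [6] prove acceleration by higher-order memory terms on prescribed cusped regions, and justify their adaptive variant only heuristically.

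Krylov spaces adapt to every region [7], [8], but Arnoldi's method stores the whole basis, and its usual restart can delete the wanted eigenvector [9]. Sketching [10] permits a basis to be discarded and regenerated in a second pass, which doubles the number of products [11].

In this paper, we obtain the ratio of the full Krylov space with the two vectors of MAPS and no second pass. We first give a randomized restart that converges globally, with high probability, for nonnormal matrices. We then run it inside a three-term recurrence. A single run yields $k$ eigenpairs, an extension proposed in [1]. We also prove a lower bound and discuss applications to graphs.

## II. Power Method with Memory

The MAPS iteration is $x^{(t+1)}=dAx^{(t)}-\rho x^{(t-1)}$. For real eigenvalues and $d=2\sqrt\rho/|\lambda_2|$, its ratio is [1, Theorem 2]

$$\chi_{\rm MAPS}=\frac{|\lambda_2|}{|\lambda_1|+\sqrt{\lambda_1^2-\lambda_2^2}}.\tag{1}$$

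The restriction to real eigenvalues matters. With this $d$, eigenvalues $\pm\mathrm i|\lambda_2|$ are amplified more than $\lambda_1$ whenever $|\lambda_1|<\sqrt2|\lambda_2|$.

From now on, $A\in\mathbb R^{N\times N}$ has eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_k|>|\lambda_{k+1}|\ge\cdots$, and the first $k$ are simple. The indices $i,l$ of eigenvalues range over $1,\dots,k$. Let $v_i$ be unit right eigenvectors, let $w_i$ be left eigenvectors with $w_i^Tv_i=1$, and put $\Pi=I-\sum_i v_iw_i^T$.

Fix $M\ge1$ and $\gamma\in(0,1)$ such that $\theta=|\lambda_k|-\gamma|\lambda_1|\ge0$ and

$$\|w_i\|\le M,\qquad |\lambda_i-\lambda_l|\ge\gamma|\lambda_1|\ \ (i\ne l),\qquad \|A^m\Pi\|\le M\theta^m\ \ (m\ge0).\tag{2}$$

Such constants always exist, and $M=1$ works for normal matrices. Define

$$\kappa(x)=\max_i\frac{\|\Pi x\|}{|w_i^Tx|},\qquad {\rm err}(x)=\max_i{\rm dist}\big(v_i,\ {\rm span}_{\mathbb C}\{x,Ax,\dots,A^{k-1}x\}\big).$$

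For $k=1$, ${\rm err}(x)$ is the sine of the angle between $x$ and $v_1$. We assume $w_i^Tx^{(0)}\neq0$ for all $i$, and write $\kappa_0=\kappa(x^{(0)})$.

The best polynomial filters of degree $m$ achieve

$$\phi_m=\max_i\ \min\{\|p(A)\Pi\|:\ p\in\mathbb C[z],\ \deg p\le m,\ p(\lambda_i)=1\}.$$

We call a compact set $K\subset\{|z|\le\theta\}$ *admissible* if

$$\|p(A)\Pi\|\le M\|p\|_K\quad\text{for all polynomials }p,\tag{3}$$

where $\|p\|_K=\max_K|p|$. If $A$ is diagonalizable and $M$ is the condition number of its eigenvector matrix, (3) holds whenever $K$ contains the remaining eigenvalues. The ratio of $K$ is

$$\chi_K=\max_i\ \inf_{m\ge1}\ \min\{\|p\|_K^{1/m}:\deg p\le m,\ p(\lambda_i)=1\}.\tag{4}$$

By submultiplicativity, the infimum is also the limit as $m\to\infty$.

A *continuum* is a compact connected set with more than one point. For a continuum, let $\Phi$ map the exterior of $K$ conformally onto $\{|w|>1\}$, fixing infinity. Then $\ln|\Phi|$ is the Green's function and $\chi_K=\max_i1/|\Phi(\lambda_i)|$ [12]. For $k=1$ and $K=[-|\lambda_2|,|\lambda_2|]$, this is (1).

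## III. Proposed Algorithms

The inputs are $k$, an iteration budget $T$, a failure probability $\delta\in(0,1)$, and a number $R$. Arithmetic is exact, including root finding and factorizations of small matrices.

### A. Randomized Choice of a Filter

Let $\|u\|_S=\|Su\|$ be the sketched norm defined in the next subsection. Gaussian vectors in a subspace are standard with respect to this norm. Given a real vector $y$ and an integer $n\ge3k$, put

$$\mathcal V=\{p(A)y:\deg p\le n\},\qquad \mathcal W=\{p(A)y:\deg p\le n+2k\},$$

where the coefficients are real. Write $\mathcal V_{\mathbb C}$ for the complexification of $\mathcal V$.

**Algorithm 1** Filter selection

1. If $\dim\mathcal W\le n+2k$, compute the minimal polynomial of $y$ and remove its $k$ roots of largest magnitude. Return the quotient, marked *exact*.
2. Draw a Gaussian vector $\xi=q(A)y$ from $\mathcal W$.
3. For each root $z$ of $q$, compute $r(z)=\min_{0\neq u\in\mathcal V_{\mathbb C}}\|(A-zI)u\|_S/\|u\|_S$. Give $z$ the closed disc with center $z$ and radius $Rr(z)$, and the score $|z|-Rr(z)$.
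4. Among the roots whose disc meets no previously chosen disc, choose one of highest score. Repeat until $k$ roots $\mu_1,\mu_2,\dots$ are chosen or none qualifies.
5. Put $\omega(z)=\prod_a(z-\mu_a)(z-\bar\mu_a)$. Draw a Gaussian vector $\eta=\omega(A)p(A)y$ from $\omega(A)\mathcal V$, and return $p$.

Step 2 is a polynomial form of Shao's randomized Ritz values [13], and $r(z)$ is the residual of Jia's refined vector [14]. Step 5 is what makes restarting safe. If the $\mu_a$ are accurate, $p(A)y$ is close to the wanted subspace. If they are wrong, a further filter of degree at most $2k$ still recovers substantial components along all the $v_i$.

### B. Implementation with Two Vectors

We use the iteration

$$x^{(t+1)}=(A-\sigma^{(t)}I)x^{(t)}-\rho^{(t)}x^{(t-1)}\tag{5}$$

with real parameters. It applies any monic real polynomial, one root at a time. A real root $a$ takes one step with $(\sigma,\rho)=(a,0)$. A pair $a\pm\mathrm ib$ takes two steps, with $(a,0)$ and $(a,-b^2)$.

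Let $S$ have $s=\lceil16(T+1)^2/\delta\rceil$ rows. Each column has one nonzero entry $\pm\sqrt2$, with independent uniform position and sign [15]. Four-wise independence suffices, so $S$ need not be stored.

We record $Sx^{(t)}$ after every iteration. Since $x^{(t)}=P_t(A)x^{(0)}$ with $P_t$ monic of degree $t$, these records determine $Sf(A)x^{(0)}$ for every $f$ of degree at most $t$.

The idea is to keep the stored vector a few plain power steps ahead of a restart vector that is never formed. Pipelined Krylov methods use a similar lead to hide communication [16]. Here it eliminates the second pass. Fix round lengths $3k\le n_1\le n_2\le\cdots$, and let

$$t_j=(n_1+\dots+n_j)+n_j+2k.$$

**Algorithm 2** Two-vector accelerated power iteration

1. Draw $S$ and set $y_0=x^{(0)}$.
2. **for** $j=1,2,\dots$ with $t_j\le T$ **do**
3. &emsp;Make plain steps, $\sigma=\rho=0$, until $n_j+2k$ of them have been made in total.
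4. &emsp;Obtain $p_j$ from Algorithm 1 with $y=y_{j-1}$ and $n=n_j$. Represent $y_j=p_j(A)y_{j-1}$ by its polynomial only.
5. &emsp;Apply $p_j$, scaled to be monic, to the stored vector by (5). Stop if $p_j$ is exact.
6. **end for**

A filter that is not exact has degree $n_j$ almost surely. At line 4, the iteration count therefore equals the degree of $y_{j-1}$ plus $n_j+2k$. Hence the records contain the sketch of all of $\mathcal W$, and Algorithm 1 needs no further products. After the round,

$$x^{(t_j)}\ \text{is a nonzero multiple of}\ A^{n_j+2k}y_j.\tag{6}$$

Besides two vectors, the method stores $O(T^3/\delta)$ scalars. A sketch takes $N$ additions, and the cost of Algorithm 1 is polynomial in $T/\delta$ and independent of $N$. Writing out the final subspace takes $k-1$ more products.

*1) Convergence:* We have the following results, which are proved in the appendix.

**Theorem 1:** Assume (2) and $R\ge4(k+1)M$, and put $C=R^7T^4\delta^{-2}(4/\gamma)^{4k}$. With probability at least $1-\delta$, every round $j$ either ends the algorithm with ${\rm err}=0$ within $t_j+k$ iterations, or satisfies

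$$ {\rm err}(x^{(t_j)})\le\kappa_0\prod_{a=1}^{j}\big(C\,\phi_{n_a-3k}\big).\tag{7}$$

In the second case, if the right side is at most one, it also bounds $|\mu_i-\lambda_i|/|\lambda_1|$ for all $i$, after relabeling.

**Theorem 2:** In Theorem 1, take $n_j=3k+\lceil\mathrm e^{\sqrt j}\rceil$. On the same event, for every admissible continuum $K$ and every $t=t_j$ to which (7) applies,

$$ {\rm err}(x^{(t)})\le\kappa_0\,(11TMC)^{\ln^2t}\ \chi_K^{\,t-c_0t/\ln t-8k\ln^2t},\tag{8}$$

where $c_0$ is an absolute constant. For any other admissible $K$, (8) holds with $\chi_K$ replaced by any $\chi\in(\chi_K,1)$, and with $11T$ replaced by a constant depending only on $K$, $\chi$ and the $\lambda_i$.

**Theorem 3:** Let $k=1$ and $\lambda_1=1$. Let $K$ be a continuum with connected complement. Let $K'\subset\{|z|<1\}$ be compact, symmetric about the real axis, and contain $K$ in its interior. There are $M,c>0$, depending only on $K$ and $K'$, with the following property.

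For every $t$, there are a vector $x^{(0)}$ and a random real matrix $A$ of order $16(t+1)^3+1$ such that (2) holds, $K'$ is admissible, and $\kappa_0\le1$. Any randomized algorithm that is given $x^{(0)}$ and makes $t$ adaptive products with $A$ or $A^T$ has error at least $c\chi_K^t$ with probability at least $3/4$.

We add some comments on these results.

*Remark 1.* Fix $k,M,\gamma,\delta,R,\kappa_0$, and let $t=T\to\infty$ along the round ends. The $t$th root of the bound (8) tends to $\chi_K$, uniformly in $N$. For $k=1$ and symmetric $A$, this recovers (1) without knowledge of $\lambda_2$. Any smaller admissible set is exploited automatically.

*Remark 2.* For normal matrices, $R=4(k+1)$ always works. In general, $R=T$ works once $T\ge4(k+1)M$, and it gives the same limit in Remark 1.

*Remark 3.* Let $K$ be an admissible continuum with $g=\ln(1/\chi_K)\le1$. By (8), error $\tau<\kappa_0$ is reached at an iteration

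$$t\le\Big(1+O\big(\tfrac1{\ln t}\big)\Big)\,\frac{\ln(\kappa_0/\tau)+O\big(k\ln^2T\,\ln\frac{RT}{\gamma\delta}\big)}{g},\tag{9}$$

provided the budget is that large. The leading term is paid once for all $k$ eigenpairs, whereas deflation pays it $k$ times.

*Remark 4.* By (4), $\chi_{K'}$ decreases to $\chi_K$ as $K'$ shrinks to $K$. In this sense, Theorem 3 shows that the ratio in Theorem 2 cannot be improved, even with unlimited storage. The constant $M$ in Theorem 3 may grow as $K'$ shrinks.

## IV. Application to Spectral Clustering

For an undirected graph with normalized adjacency matrix $\widetilde A$, take $A=(I+\widetilde A)/2$, so that $M=1$. If the $k$ largest eigenvalues are simple, one run gives the $k$-dimensional clustering subspace.

Clustering a directed graph with Chung's Laplacian [17] first requires the stationary distribution $\boldsymbol\pi$ of an irreducible transition matrix $P$. Put

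$$A=(I+P^T)/2,\qquad \Delta={\rm diag}(\boldsymbol\pi),\qquad \widehat A=\Delta^{-1/2}A\Delta^{1/2}.$$

Let $\nu$ be the second smallest eigenvalue of $I-(\widehat A+\widehat A^T)/2$, and assume $\nu<1/2$. Suppose the flow $\Delta P$ is a nonnegative combination of directed cycles of length at most $\ell$, where $\ell\ge2$.

Appendix D shows that, with $k=1$, $\gamma=\nu/2$ and $M=(1+\sqrt2)\sqrt{\pi_{\max}/\pi_{\min}}$, there is an admissible continuum with

$$\ln(1/\chi_K)\ge\tfrac19\,\nu^{\ell/(\ell+2)}.\tag{10}$$

The uniform start has $\kappa_0\le1$. Up to logarithms, the iteration count is thus $\nu^{-\ell/(\ell+2)}$, compared with $\nu^{-1}$ for the power method in the worst case. Neither $\ell$ nor $\nu$ is supplied. Reversible chains have $\ell=2$, which gives the familiar square root.

### A. Distributed implementation

Each node holds two entries and contributes to one coordinate of each sketch. Nodes wait for new shifts only once per round, hence at most $\ln^2T$ times under the schedule of Theorem 2.

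For symmetric $A$, no sketch is needed. The inner products of $x^{(t)}$ with itself and with $x^{(t-1)}$, recorded at every step, determine all moments $(x^{(0)})^TA^mx^{(0)}$ with $m\le2t$. These give the Euclidean norm on $\mathcal W$ exactly.

## V. Comparison with Existing Methods

The table compares ratios per matrix-vector product for $k=1$.

| Method | Remaining spectrum | Must be known | Vectors | Ratio |
|---|---|---|---|---|
| MAPS [1] | real | $\lvert\lambda_2\rvert$ | 2 | $\chi_{\rm MAPS}$ |
| Higher-order memory [6] | special regions $K$ | $K$ | order of the recurrence | at best $\chi_K$ |
| Full Krylov space [7] | any admissible $K$ | nothing | $t+1$ | $\chi_K$ |
| Two passes, as in [11] | any admissible $K$ | nothing | $O(1)$ and a sketch | $\sqrt{\chi_K}$ |
| Algorithm 2 | any admissible $K$ | a bound on $M$ | 2 and a sketch | $\chi_K$ |

The two Krylov rows describe the best vector in the space and leave aside how it is selected. Theorem 2 bounds the computed iterate itself.

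## VI. Conclusions and Discussion

We showed that a three-term power iteration can attain the optimal ratio of an unknown spectral region, for nonnormal matrices and for several simple leading eigenvalues at once.

The change of basis from the recorded sketches to $\mathcal W$ can be badly conditioned. We make no claim about floating-point behavior and report no experiments. If $n_j+2k+1$ basis vectors can be stored, the sketch and the lead can both be dropped. Algorithm 1 then defines a restarted Arnoldi method whose restart vectors $y_j$ satisfy (7). A two-vector version that is provably stable under rounding remains open.

## Appendix

### A. Proof of Theorem 1

Scaling $A$ by a positive number changes no direction computed by the algorithm, so assume $|\lambda_1|=1$. By (2), every monic polynomial $f$ satisfies

$$\|f(A)\Pi\|\le M\prod_{\mu}(1+|\mu|),\tag{11}$$

where $\mu$ runs over the roots of $f$ with multiplicity.

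*1) Probability estimates.* Let $U$ be an orthonormal basis of ${\rm span}\{A^mx^{(0)}:m\le T\}$, with rows $u_a^T$. Two columns of $S$ collide with probability $1/s$, and their signs are independent. Hence

$$\mathbb E\big\|\tfrac12U^TS^TSU-I\big\|_F^2=\frac1s\sum_{a<b}\|u_au_b^T+u_bu_a^T\|_F^2\le\frac{2(T+1)^2}{s}.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\|u\|\le\|u\|_S\le2\|u\|\tag{12}$$

on this space and on its complexification. We condition on such an $S$.

Let $\xi$ be Gaussian in a real subspace of dimension at most $T$ on which (12) holds. Fix a linear functional $\psi$ and a vector $u$ in the complexification, with $\psi(u)=1$. One of ${\rm Re}\,\psi$ and ${\rm Im}\,\psi$ has dual $S$-norm at least $1/(\sqrt2\|u\|_S)$ on the real subspace.

A coordinate of a uniform unit vector in dimension at most $T$ is smaller than $a/\sqrt T$ in magnitude with probability at most $a$ [18]. Taking $a=\delta/(2T)$ and using (12), we get

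$$\|\xi\|\le D\,\|u\|\,|\psi(\xi)|,\qquad D=6T^{3/2}/\delta,\tag{13}$$

except with probability $\delta/(2T)$.

We use (13) $2k$ times per round, always with $\psi$ and $u$ determined before the draw. There are at most $T/(3k)$ rounds. Thus (12) and all instances of (13) hold with probability at least $1-\delta$, which we now assume.

*2) The quantity tracked across rounds.* Consider a round that starts from $y$ with all $w_i^Ty\ne0$.

If step 1 of Algorithm 1 applies, each $\lambda_i$ is a simple root of the minimal polynomial of $y$, and the other roots are smaller in magnitude. The quotient $p$ is real, has degree at most $n+k$, and satisfies $\Pi p(A)y=0$ and $p(\lambda_i)\neq0$. The error is then zero.

Otherwise, each vector of $\mathcal W$ has a unique polynomial. Define

$$E(y)=\inf\{\kappa(f(A)y):f\in\mathbb C[z],\ \deg f\le2k\}.$$

Let $b_i(z)=\prod_{l\ne i}(z-\lambda_l)/(\lambda_i-\lambda_l)$. By (11), $\|b_i(A)\Pi\|\le G$, where $G=M(2/\gamma)^{k-1}$.

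Among the vectors of $\mathcal V_{\mathbb C}$ of the form $u_i=v_i+\Pi u_i$, choose one with least $\|\Pi u_i\|$. Put $\beta=\max_i\|\Pi u_i\|$. A multiple of $b_i(A)p(A)f(A)y$ is such a vector whenever $\deg p\le n-3k$, $p(\lambda_i)=1$, $\deg f\le2k$ and $f(\lambda_i)\neq0$. Therefore

$$\beta\le G\,\phi_{n-3k}\,E(y).\tag{14}$$

Also, (11) gives $\|(A-\lambda_iI)u_i\|\le2M\beta$.

*3) The roots of $q$.* Apply (13) with $\psi(f(A)y)=f'(\lambda_i)w_i^Ty$ and $u=(A-\lambda_iI)u_i$. Here $\psi(u)=w_i^Tu_i=1$, so

$$|q(\lambda_i)w_i^Ty|=|w_i^T\xi|\le M\|\xi\|\le2DM^2\beta\,|q'(\lambda_i)w_i^Ty|.$$

Since $q'/q$ is a sum of at most $T$ terms of the form $1/(z-\text{root})$, some root $z_i$ satisfies

$$|z_i-\lambda_i|\le h:=2TDM^2\beta.$$

*4) The selection.* We claim that

$$16Rh<\gamma\ \Longrightarrow\ k\text{ roots are chosen and, after relabeling, }|\mu_i-\lambda_i|\le4Rh.\tag{15}$$

Under this hypothesis, $\beta\le1/2$. By (12),

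$$r(z_i)\le2\Big(h+\frac{2M\beta}{1-\beta}\Big)\le3h.$$

Thus $z_i$ has score at least $|\lambda_i|-4Rh$, and its disc lies within distance $4Rh$ of $\lambda_i$.

Let $\Sigma=\{\lambda_1,\dots,\lambda_k\}\cup\{|z|\le\theta\}$. For $z\notin\Sigma$,

$$(zI-A)^{-1}=\sum_i\frac{v_iw_i^T}{z-\lambda_i}+\sum_{m\ge0}\frac{A^m\Pi}{z^{m+1}}$$

has norm at most $(k+1)M/{\rm dist}(z,\Sigma)$. By (12), every $z$ therefore has a point $\zeta\in\Sigma$ with

$$|z-\zeta|\le2(k+1)Mr(z)\le Rr(z)/2.\tag{16}$$

Suppose that fewer than $k$ roots have been chosen, and that they are matched to distinct $\lambda_l$, $l\in\mathcal I$, with $|\mu-\lambda_l|\le Rr(\mu)/2\le4Rh$. Each chosen disc contains its $\lambda_l$ and lies within distance $12Rh$ of it. Since $16Rh<\gamma$, all $z_i$ with $i\notin\mathcal I$ still qualify.

The next choice $\mu$ and its point $\zeta$ from (16) then satisfy

$$|\zeta|-\tfrac12Rr(\mu)\ \ge\ |\mu|-Rr(\mu)\ \ge\ \max_{i\notin\mathcal I}|\lambda_i|-4Rh\ >\ \theta.$$

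Hence $\zeta=\lambda_l$ for some $l$. The disc of $\mu$ contains $\zeta$ and misses the earlier discs, so $l\notin\mathcal I$. The same display now gives $Rr(\mu)/2\le4Rh$. This proves (15) by induction.

*5) The new vector.* Let $y^+=p(A)y$, and put $\Omega=\prod(1+|\mu|)$ over the roots of $\omega$. Each factor $|\lambda_i-\mu|/(1+|\mu|)$ is at most one.

If $16Rh<\gamma$, then (15) gives $|\omega(\lambda_i)|\le4Rh\,\Omega$. Otherwise, $|\omega(\lambda_i)|\le\Omega\le16Rh\,\Omega/\gamma$. In both cases, (11) gives

$$\|\omega(A)u_i\|\le|\omega(\lambda_i)|+M\Omega\beta\le17Rh\,\Omega/\gamma.$$

Apply (13) to $\eta$, with $\psi(\omega(A)x)=w_i^Tx$ for $x\in\mathcal V_{\mathbb C}$ and with $u=\omega(A)u_i$. This yields

$$\|\eta\|\le17DRh\,\Omega\,|w_i^Ty^+|/\gamma.\tag{17}$$

In particular $w_i^Ty^+\ne0$, as the next round requires.

Write $\omega=f\tilde f$, where the monic factor $f$ contains the roots with $|\mu|<\theta+\gamma/2$. Then $|f(\lambda_i)|\ge(\gamma/2)^{\deg f}$. Expanding $1/\tilde f$ in a power series and using (2), we obtain

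$$\|\Pi f(A)y^+\|\le M\|\eta\|\prod_{\tilde f(\mu)=0}(|\mu|-\theta)^{-1}.$$

A root of $f$ has $(1+|\mu|)/(\gamma/2)\le4/\gamma$. A root of $\tilde f$ has $(1+|\mu|)/(|\mu|-\theta)\le5/\gamma$. Combining these bounds with (17),

$$E(y^+)\le\kappa(f(A)y^+)\le C_1\beta,\qquad C_1=34RTD^2M^3\gamma^{-1}(5/\gamma)^{2k}.\tag{18}$$

*6) Conclusion.* Suppose $C_1\beta\le1$. Then $16Rh<\gamma$, so (15) holds and $f=1$. Consequently $\kappa(y^+)\le C_1\beta$ and $|\mu_i-\lambda_i|\le4Rh\le C_1\beta$.

By (2), $\kappa(A^my^+)\le M\kappa(y^+)$ for every $m\geq0$. Applying $b_i(A)$ shows that ${\rm err}(x)\le G\kappa(x)$ for every $x$. Hence

$${\rm err}(A^my^+)\le MGC_1\beta.$$

This also holds when $C_1\beta>1$, because the error never exceeds one.

Finally, (6), (14), (18) and $E(y_0)\le\kappa_0$ give (7) with the constant $MG^2C_1$. Since $M\le R/8$,

$$MG^2C_1\le306\,RM^6T^4\delta^{-2}(10/\gamma^2)^{2k}\le C.$$

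The right side of (7) is at least $C_1\beta$ for round $j$, so the eigenvalue statement follows as well. ∎

### B. Proof of Theorem 2

We use a classical Faber polynomial estimate. Let $\Psi=\Phi^{-1}$, and let $F_m$ be the polynomial part of $\Phi^m$ at infinity. For $z\in K$, the function $f(u)=1/(\Psi(1/u)-z)$ is univalent in the unit disc and vanishes at zero. The Faber generating function and Koebe's distortion theorem [19] give

$$\frac{uf'(u)}{f(u)}=\sum_{m\ge0}F_m(z)u^m,\qquad\Big|\frac{uf'(u)}{f(u)}\Big|\le\frac{1+|u|}{1-|u|}.$$

Cauchy's estimate on $|u|=m/(m+1)$ yields $\|F_m\|_K\le\mathrm e(2m+1)$.

The function $F_m-\Phi^m$ is analytic in the exterior of $K$, including infinity. By the maximum principle, it is bounded there by $1+\|F_m\|_K$. Thus

$$p=\frac{F_m-F_m(\lambda_i)+\Phi(\lambda_i)^m}{\Phi(\lambda_i)^m}$$

satisfies $p(\lambda_i)=1$ and $\|p\|_K\le11(m+1)\chi_K^m$. By (3), $\phi_m\le11TM\chi_K^m$ for $1\le m<T$.

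Put $m_a=\lceil\mathrm e^{\sqrt a}\rceil$ and $Q=m_1+\dots+m_j$. Since $m_j\le t$, we have $j\le\ln^2t$.

Comparison with $\int_0^j\mathrm e^{\sqrt x}dx$ gives $m_j=O(Q/\sqrt j)$, while $\ln Q=O(\sqrt j)$. Since $3\le Q\le t$, it follows that $m_j\le c_0t/\ln t$. Therefore

$$Q=t-m_j-3k(j+1)-2k\ \ge\ t-c_0t/\ln t-8k\ln^2t.$$

Substituting into (7) proves (8). For a general $K$, the limit in (4) gives $\phi_m\le c(K,\chi,\lambda_1,\dots,\lambda_k)M\chi^m$, and the same computation applies. ∎

### C. Proof of Theorem 3

The proof combines a chain construction in the manner of [20] with rotational invariance, as in [21], [22]. Constants below depend only on $K$ and $K'$.

*1) The matrix.* Hilbert's lemniscate theorem [12] provides a polynomial $q$ with $\|q\|_K=1$ and $|q|>1$ outside the interior of $K'$. Write $|q(z)|=\prod_{l=1}^d(|z-\zeta_l|/a)$ with $a>0$, and extend the sequence $\zeta_l$ periodically.

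Let $B$ be lower bidiagonal of order $t+1$, with diagonal $\zeta_1,\dots,\zeta_{t+1}$ and all subdiagonal entries equal to $a$. For $i\ge l$,

$$\big((zI-B)^{-1}\big)_{il}=\frac{a^{i-l}}{(z-\zeta_l)\cdots(z-\zeta_i)}.$$

Choose a smooth level set $\{|q|=b\}\subset K'$ with $b>1$. On it, these entries are $O(b^{-(i-l)/d})$, so the resolvent is bounded independently of $t$. Cauchy's formula gives $\|p(B)\|\le M_0\|p\|_{K'}$. By symmetry of $K'$, the same bound holds for $\bar B$.

By (4), $1<|q(1)|\le\chi_K^{-d}$. Thus $\xi=(I-B)^{-1}e_1$ satisfies $\|\xi\|=O(1)$ and $|\xi_{t+1}|\ge c_1\chi_K^t$.

Let $m=8(t+1)^2$. On the real Euclidean space $\mathbb R\oplus\mathbb C^{(t+1)\times m}$, define

$$\Lambda(\alpha,X)=(\alpha,\ BX+\alpha e_1e_1^T),\qquad x^{(0)}=(1,0).$$

The dominant eigenvector is $(1,\xi e_1^T)$, and $\Pi(\alpha,X)=(0,X-\alpha\xi e_1^T)$. Hence (2) and (3) hold for $K'$, with $\theta=\max_{K'}|z|$ and a constant $M$. Moreover $\kappa_0\le1$.

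Put $A=V^T\Lambda V$, where $V$ is Haar distributed among the orthogonal matrices that fix $x^{(0)}$.

*2) The information in the products.* Sample $V$ on demand. At each stage it is known as an isometry from a subspace $\mathcal D$ onto a subspace $\mathcal R$, both initially spanned by $x^{(0)}$. Conditionally on the past, it is Haar distributed between their orthogonal complements.

An evaluation of $V$ can therefore be answered by enlarging $\mathcal R$ by at most one fresh Gaussian vector. An evaluation of $V^T$ enlarges $\mathcal R$ only by its argument. Each product with $A$ or $A^T$ uses one evaluation of each kind. We evaluate $V$ once more at the output $\hat x$.

Draw the $t+1$ Gaussian vectors in advance, and let $\mathcal U\subset\mathbb C^m$ be the complex span of the rows of their matrix parts. Let $\mathcal Z_j$ consist of the pairs $(\alpha,X)$ whose first $j$ rows lie in $\mathcal U+\mathbb Ce_1^T$ and whose other rows lie in $\mathcal U$.

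The space $\mathcal Z_0$ contains $x^{(0)}$ and all the Gaussian vectors. Since $B$ is bidiagonal, both $\Lambda$ and $\Lambda^T$ map $\mathcal Z_j$ into $\mathcal Z_{j+1}$. By induction, $V\hat x\in\mathcal Z_t$. The last row of $V\hat x$ thus lies in $\mathcal U$, and

$${\rm err}(\hat x)\ge\frac{|\xi_{t+1}|\ {\rm dist}(e_1^T,\mathcal U)}{\sqrt{1+\|\xi\|^2}}.$$

The distribution of $\mathcal U$ is unitarily invariant, and $\dim\mathcal U\le m/8$. So the squared projection of $e_1^T$ onto $\mathcal U$ has mean at most $1/8$. By Markov's inequality, ${\rm dist}(e_1^T,\mathcal U)^2\ge1/2$ with probability at least $3/4$. ∎

### D. Proof of (10)

The matrix $\Delta-\Delta P$ is a nonnegative combination of matrices $I-Z$, each supported on one cycle, where $Z$ is a cyclic permutation of length at most $\ell$. These matrices are normal, with eigenvalues in the sector $|\arg z|\le\pi/2-\pi/\ell$.

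Also, $\|2\widehat A-I\|\le1$, and $\sqrt{\boldsymbol\pi}$ is both a left and a right eigenvector of $\widehat A$. On its orthogonal complement, the numerical range of $\widehat A$ therefore lies in

$$K=\{z:\ |z-\tfrac12|\le\tfrac12,\ \ {\rm Re}\,z\le1-\nu,\ \ |\arg(1-z)|\le\tfrac\pi2-\tfrac\pi\ell\}.$$

On $K$ we have $|z|^2\le{\rm Re}\,z$, so $|z|\le1-\nu/2$. The Crouzeix–Palencia theorem [23] bounds the norm of a polynomial of a matrix by $1+\sqrt2$ times its maximum on the numerical range. This gives (2) and (3) with the stated $M$.

Let $g=\ln|\Phi|$ and $\alpha=\ell/(\ell+2)$. Since $K\subset\{|z-1|\le1\}$, we have $g\ge\ln2$ on $|z-1|=2$. The sector $|z-1|<2$, $|\arg(z-1)|<\pi/(2\alpha)$ misses $K$. On this sector, the maximum principle gives

$$g(z)\ge(\ln2)\,{\rm Re}\big((z-1)/2\big)^\alpha.$$

Harnack's inequality on the disc $|z-1-\nu|<2\nu$ now yields

$$g(1)\ge\tfrac13\,g(1+\nu)\ge\tfrac{\ln2}{6}\,\nu^\alpha\ge\tfrac19\,\nu^\alpha.\qquad∎$$
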